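# The Minimum Feature Set Problem Without PCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Horn and Martinez showed that a sparsest linear threshold function consistent with given examples is hard to find, even approximately. Their proof imports its approximation gap from the theory of probabilistically checkable proofs (PCPs). We give a short, deterministic reduction from the exact Subset Sum problem that creates the gap directly, by recording partial sums modulo pairs of primes. It also gives a stronger result: for $m$ examples, approximation within a factor $m^{1/11}$ is NP-hard.

**Keywords:** linear threshold, feature selection, subset sum, complexity, hardness of approximation.

## 1 Introduction

Suppose that $m$ labelled points with $n$ features can be separated by a hyperplane, and that we want a separating hyperplane that uses as few features as possible. This is the problem MINIMUM FEATURE SET (MIN FS). The main result of Van Horn and Martinez (1994, Corollary 4) is that MIN FS is NP-hard, and that a polynomial-time approximation has the following consequences:

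- A constant factor implies P = NP.
- A factor $o(\log m)$ implies NP $\subseteq$ DTIME$[n^{\log\log n}]$.

Their reduction from set cover is short, but it only transfers a gap. The gap comes from Bellare, Goldwasser, Lund and Russell (1993), so the complete proof includes the PCP theorem, multi-prover proof systems with small error, and a reduction from those systems to set cover. The stronger bounds of Amaldi and Kann (1998) also rest on such proof systems.

Section 2 briefly rederives the VC dimension bound that motivates the problem. The argument there is known, and nothing later depends on it.

Section 3 contains the new proof. It shows that even a factor $m^{1/11}$ implies P = NP, which gives both statements above. It consists of one pigeonhole argument and one induction, and it uses only two outside facts:

- Subset Sum is NP-complete (Karp, 1972).
- The $T$-th prime is $O(T\log T)$ (Chebyshev's bound).

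No inapproximability theorem is assumed, and there is no gap amplification step.

## 2 The gain from minimization

Let $H[s]$ be the class of linear threshold functions of $n$ features with an arbitrary bias and at most $s$ other nonzero weights. The following is Theorem 2 of Van Horn and Martinez (1994). The proof is that of Abramovich and Grinshtein (2017, Lemma 1), adjusted for the bias.

**Theorem 1** *For $1\le s<n$ we have $\mathrm{VCdim}(H[s])<2.71(s+1)\log_2(en/(s+1))$.*

**Proof.** We use two standard facts (Blumer, Ehrenfeucht, Haussler & Warmuth, 1989). Threshold functions of $j$ features have VC dimension $j+1$. A class of VC dimension $d\ge1$ labels $t\ge d$ points in at most $\sum_{i\le d}\binom ti\le(et/d)^d$ ways.

Put $d=s+1$, $D=\mathrm{VCdim}(H[s])$ and $t=\min(D,n)$. Then $d\le t\le n$ and $D\le t+1$. Some set of $t$ points is shattered, so
$$2^t\le\binom ns(et/d)^d\le(en/d)^{2d}.$$
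Hence $D\le 2d\log_2(en/d)+1$. This is below the stated bound because $d\log_2(en/d)>2$. □

## 3 The hardness of minimization

### 3.1 Preliminaries

**Definition 1** MINIMUM FEATURE SET (MIN FS)

**Instance:** *A list of $m$ strict inequalities of the form $\mathbf c\cdot\mathbf w\pm\theta>0$, with $\mathbf c\in\mathbb Q^n$.*

**Problem:** *Find a solution $(\mathbf w,\theta)\in\mathbb Q^{n+1}$ of least cost, where the cost is the number of nonzero entries of $\mathbf w$.*

Here $\theta$ is the bias. The sign $+$ represents a positive example $\mathbf c$, and the sign $-$ a negative example $-\mathbf c$. An algorithm *approximates MIN FS within a factor $f(m)$* if, on every solvable instance, it returns a solution of cost at most $f(m)$ times the optimum.

We describe our instances in the following combinatorial language.

**Definition 2** *A* rule system *consists of a finite nonempty set $X$ of* items*, a list of* demands *$V\subseteq X$, and a list of* rules *$u\to V$ with $u\in X$ and $V\subseteq X$. A set $U\subseteq X$ is a* model *if it meets every demand, and meets $V$ for every rule $u\to V$ with $u\in U$.*

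In particular, a rule $u\to\emptyset$ forbids $u$.

**Definition 3** SUBSET SUM

**Instance:** *Nonnegative integers $a_1,\dots,a_\ell$ and $b$, written in binary, with $\ell\ge1$.*

**Problem:** *Decide whether $b$ is a subset sum, that is, whether $b=\sum_{i\in I}a_i$ for some $I\subseteq\{1,\dots,\ell\}$.*

By appending zeros to the list, we may assume that $b+\sum_i a_i<2^\ell$.

### 3.2 From rules to examples

**Lemma 2** *A rule system with $n$ items, and $c$ demands and rules in total, can be turned in polynomial time into a MIN FS instance with $n$ features and $c+1$ examples, such that:*

1. *every model $U$ gives a solution of cost $|U|$;*
2. *every solution gives, in polynomial time, a model whose size is at most the cost of the solution.*

**Proof.** Take one weight $w_u$ for each item $u$. Write $w(V)=\sum_{v\in V}w_v$, and let $B=(n+1)^{n+1}$, a number of $O(n\log n)$ bits. The inequalities are
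$$
\begin{aligned}
\theta&>0,\\
w(V)/B-\theta&>0&&\text{for each demand }V,\\
w(V)-w_u+\theta&>0&&\text{for each rule }u\to V.
\end{aligned}
$$
The indicator vector of a model satisfies them with $\theta=1/(2B)$.

Conversely, take a solution and scale it so that $\theta=1$. The $n+2$ sets
$$U_j=\{u:w_u>(n+1)^j\},\qquad 0\le j\le n+1,$$
are nested subsets of an $n$-element set. Hence $U_j=U_{j+1}$ for some $j\le n$. Call this set $U$. All its items have nonzero weight.

If a set $V$ misses $U$, then
$$w(V)+1\le n(n+1)^j+1\le(n+1)^{j+1}\le B.$$
So $V$ is not a demand. Moreover, any rule $u\to V$ has $w_u<w(V)+1\le(n+1)^{j+1}$, so $u\notin U_{j+1}=U$. Thus $U$ is a model. □

A set cover instance on a ground set $S$ is a rule system with $|S|$ demands and no rules. Lemma 2 therefore includes the cost-preserving transformation with $m=|S|+1$ of Van Horn and Martinez (1994, Theorem 3). In that case our inequalities are theirs, up to rescaling the bias.

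### 3.3 Creating the gap

A solution of Subset Sum is a sequence of partial sums leading from $0$ to $b$. We ask for these sums modulo $pq$, for many pairs of primes $p,q$. A model may offer several residues for each sum. But if it offers few, most primes tell the candidates apart, and consistency between overlapping pairs forces the residues to come from one short list of true subset sums.

**Theorem 3** *Given a Subset Sum instance and an integer $g\ge1$, one can construct, in time polynomial in $\ell$ and $g$, a rule system and an integer $K$ such that:*

1. *if $b$ is a subset sum, there is a model of size $K$;*
2. *if there is a model of size at most $gK$, then $b$ is a subset sum.*

**Proof.** Set
$$k=4(\ell+1)g,\qquad T=6\ell^2k^2,\qquad K=(\ell+1)T^2,$$
so that $gK=k(T/2)^2$. Let $P$ be the set of the first $T$ primes.

The items are the tuples $[i,p,q,y]$, where $0\le i\le\ell$, the primes $p,q\in P$ may be equal, and $y$ is an integer taken modulo $pq$. The intended meaning is that the $i$-th partial sum is $y$ modulo $pq$. For each $p\in P$ there is a demand $\{[\ell,p,p,b]\}$. The rules are
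$$
\begin{aligned}
&\text{(R0)}&[0,p,q,y]&\to\emptyset&&\text{if }y\not\equiv0\pmod{pq},\\
&\text{(R1)}&[i,p,q,y]&\to\{[i-1,p,q,y],\ [i-1,p,q,y-a_i]\}&&\text{if }i\ge1,\\
&\text{(R2)}&[i,p,q,y]&\to\{[i,q,r,z]:z\equiv y\!\!\pmod q\}&&\text{for each }r\in P.
\end{aligned}
$$
By Chebyshev's bound, the system can be written down in time polynomial in $\ell$ and $g$.

*Part 1.* Suppose $b=\sum_{j\in I}a_j$, and put $y_i=\sum_{j\in I,\,j\le i}a_j$. The $K$ items $[i,p,q,y_i]$ form a model.

*Part 2.* Let $U$ be a model with $|U|\le k(T/2)^2$. For $i=0,\dots,\ell$ we construct a set of primes $G_i\subseteq P$ and a set $Y_i$ of subset sums of $a_1,\dots,a_i$ such that:

- **(a)** $|G_i|\ge T-3i\ell k^2$, and hence $|G_i|\ge T/2$;
- **(b)** for $p,q\in G_i$, every item $[i,p,q,\cdot\,]$ in $U$ equals $[i,p,q,y]$ for some $y\in Y_i$;
- **(c)** $|Y_i|\le k$.

By (R0) we can start with $G_0=P$ and $Y_0=\{0\}$. For $i\ge1$, let
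$$
\begin{aligned}
Z_i&=Y_{i-1}\cup(Y_{i-1}+a_i),\\
G_i&=\{p\in G_{i-1}:\text{the elements of }Z_i\cup\{b\}\text{ are distinct modulo }p\},\\
Y_i&=\{y\in Z_i:[i,p,q,y]\in U\text{ for some }p,q\in G_i\}.
\end{aligned}
$$

For (a), the set $Z_i\cup\{b\}$ has at most $2k+1$ elements, so it has at most $k(2k+1)\le3k^2$ positive differences. Each is less than $2^\ell$, and so has fewer than $\ell$ prime factors. Thus at most $3\ell k^2$ primes are lost in this step.

For (b), let $p,q\in G_i$. By (R1) and property (b) for $i-1$, every item $[i,p,q,\cdot\,]$ in $U$ equals $[i,p,q,y]$ for some $y\in Z_i$. This $y$ lies in $Y_i$ by definition.

For (c), let $y\in Y_i$, say $[i,p,q,y]\in U$ with $p,q\in G_i$. Take any $r\in G_i$. By (R2) and (b), $U$ contains an item $[i,q,r,z]$ with $z\in Y_i$ and $z\equiv y\pmod q$. Since $q\in G_i$, this forces $z=y$. So $[i,q,r,y]\in U$. Applying the same step to this item gives
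$$[i,r,r',y]\in U\qquad\text{for all }r,r'\in G_i\text{ and all }y\in Y_i.$$
These items are distinct, because the elements of $Y_i$ are distinct modulo $r$. Hence $|Y_i|\,(T/2)^2\le|U|\le k(T/2)^2$, which is (c).

Finally, choose any $p\in G_\ell$. The demand for $p$ puts $[\ell,p,p,b]$ in $U$. By (b), we have $b\equiv y\pmod p$ for some $y\in Y_\ell\subseteq Z_\ell$. The definition of $G_\ell$ now gives $b=y$, so $b$ is a subset sum. □

**Corollary 4** *MIN FS is NP-hard. Furthermore, let $f(m)\le m^{1/11}$ for all sufficiently large $m$. If a polynomial-time algorithm approximates MIN FS within a factor $f(m)$, then* P = NP. *In particular:*

1. *approximation within any constant factor implies* P = NP;
2. *approximation within a factor $o(\log m)$ implies* P = NP, *and hence* NP $\subseteq$ DTIME$[n^{\log\log n}]$.

**Proof.** Apply Theorem 3 and then Lemma 2. With $g=1$, the resulting instance has a solution of cost at most $K$ exactly when $b$ is a subset sum. This proves NP-hardness.

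For general $g$, there are $O(\ell T^4\log^2T)$ items, $T$ demands, and between $T$ and $T+1$ rules per item. Since $T=O(\ell^4g^2)$, the number of examples satisfies
$$\ell\le m=O\bigl(\ell^{21}g^{10}\log^2T\bigr).$$
Take $g=\ell^{22}$. For all sufficiently large $\ell$ we then have $m\le g^{11}$ and $f(m)\le g$. Padding with zeros makes $\ell$ large enough.

Run the approximation algorithm on this instance, stopping it if it exceeds its polynomial time bound. Accept if it returns a valid solution of cost at most $gK$. If $b$ is a subset sum, the optimum is at most $K$, so we accept. If we accept, Lemma 2 gives a model of size at most $gK$, so $b$ is a subset sum. This decides Subset Sum in polynomial time. □

### 3.4 Relation to earlier work

Rule systems are dual-Horn formulas. The problem of minimizing their number of true variables appears in the classification of Khanna, Sudan, Trevisan and Williamson (2001). Rule (R1) is the textbook dynamic program for Subset Sum. Separating subset sums by reducing modulo a prime is also standard; see, for example, Austrin, Kaski, Koivisto and Nederlof (2015, Lemma 2.2).

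Several earlier reductions create gaps without PCPs, and Theorem 3 borrows from their ideas. Marx (2013) does so for parameterized monotone circuit problems, using a hash function that is injective on any given small solution. Barto and Kozik (2022) recover a true solution from consistent lists of bounded size. The plan of reading a sparse solution as short lists of values at many evaluation points comes from the polynomial-factor hardness proof for closest vector and nearest codeword of OpenAI (2026), which we cite from memory. Gao (2026) discusses a related reduction over prime fields.

The closest PCP-free result over the reals that we know is due to Bhattiprolu, Guruswami, Lee and Ren (2024), and concerns the sparsest nonzero vector in a subspace. It uses a random matrix gadget, Littlewood–Offord estimates and tensor powers. The reduction is randomized, and takes superpolynomial time for unbounded factors.

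For MIN FS itself, the hypothesis P ≠ NP was already known to suffice in part 2 of Corollary 4, through the PCP-based set cover bound of Raz and Safra (1997). Amaldi and Kann (1998) exclude the factor $2^{\log^{1-\varepsilon}n}$ unless NP has quasipolynomial-time algorithms. We know of no earlier appearance of the construction in Theorem 3, or of a polynomial factor for MIN FS under P ≠ NP.

One difference from the set cover route remains. That route happens to produce examples with entries in $\{0,1\}$. Ours have entries in $\{0,\pm1,-1/B\}$, as the definition of MIN FS allows, and we make no claim here about the restriction to Boolean examples.

## References

Abramovich, F., & Grinshtein, V. (2017). High-dimensional classification by sparse logistic regression. arXiv:1706.08344.

Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, **209**, 237–260.

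Austrin, P., Kaski, P., Koivisto, M., & Nederlof, J. (2015). Dense Subset Sum may be the hardest. arXiv:1508.06019.

Barto, L., & Kozik, M. (2022). Combinatorial gap theorem and reductions between promise CSPs. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Bellare, M., Goldwasser, S., Lund, C., & Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *Proceedings of the 25th ACM Symposium on Theory of Computing*, 294–304.

Bhattiprolu, V., Guruswami, V., Lee, E., & Ren, X. (2024). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, revised version.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, **36**, 929–965.

Gao, S. (2026). Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

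Karp, R. M. (1972). Reducibility among combinatorial problems. In **Complexity of computer computations** (pp. 85–103). New York: Plenum.

Khanna, S., Sudan, M., Trevisan, L., & Williamson, D. P. (2001). The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, **30**, 1863–1920.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, **79**, 144–151. arXiv:1711.03886.

OpenAI (2026). Ten advances in mathematics and theoretical computer science. Manuscript, chapter on the closest vector problem.

Raz, R., & Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 475–484.

Van Horn, K. S., & Martinez, T. (1994). The minimum feature set problem. *Neural Networks*, **7**, 491–494.
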